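\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\indent\it Proof:}}{\hfill$\blacksquare$\par}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spec}{spec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{A Square-Root Law for the Controller Order in Propensity Formation-Containment Control of Heterogeneous Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the controllers must be in propensity formation-containment control, where each follower must reach a prescribed convex combination of up to $M$ leaders with different $n$-dimensional formation dynamics. The existing design runs one observer per leader. We show that the optimal order, meaning the number of real state variables that an agent stores or broadcasts, grows only as $\sqrt M$. Coefficients and routing tables are not counted. The agents are noise-free stabilizable linear systems whose regulation equations are solvable. For known formation matrices with distinct unit-circle eigenvalues, a linear time-invariant protocol of order $O(\sqrt{Mnp})$ works on every leader-rooted digraph, where $p\le n$ measures how the matrices differ. For unknown models, a randomized protocol of order $O(\sqrt{Mn^3})$ works on fixed digraphs with at most $2^{\sqrt{M/n}}$ agents. A deterministic protocol of order $O(\min\{\sqrt{MDn^3},Mn^2\})$ works on switching networks with known flooding time $D\ge3$. These orders are stated for even $n$, at most $n$ inputs per agent and $M$ above a constant multiple of $n^2$. In the worst case, all three are optimal up to absolute constants among nonlinear, time-varying and adaptive protocols that are continuous and uniformly convergent near one leader trajectory. The lower bound comes from a direct-sum form of the Borsuk--Ulam theorem. A closed-form example illustrates the law.
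\end{abstract}

\section{Introduction}
Containment control steers the followers of a multi-agent system (MAS) into the convex hull of its leaders \cite{ji}. When the leaders share one model, this can be done by controllers whose order does not depend on the number of leaders \cite{li,hag}. The position of a follower inside the hull is then dictated by the graph Laplacian.

Cao, Wang and Liu \cite{cao} proposed to remove both restrictions. In their propensity formation-containment control (PFCC) problem, each of $M$ formation leaders has its own formation dynamics and announces a positive propensity factor. A follower must weight all leaders that can reach it in proportion to these factors, regardless of the number and length of the connecting paths. Their design keeps a state estimate, a model estimate and an adaptive gain for each such leader. An agent may therefore carry on the order of $Mn^2$ state variables, where $n$ is the state dimension.

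Linear growth in $M$ looks unavoidable. The trajectory of a follower contains $Mn$ distinct modes, and the internal model principle \cite{fw,wsa} suggests a controller state for each. Designs for exact dynamic average consensus likewise embed a model of the signals \cite{kia}. Among recent works, the observers of \cite{omni} have dimension linear in the number of agents. The resource accounting of \cite{kf} charges two states per disturbance band and leaves open whether communication can substitute for memory. The protocol of \cite{nem} dispenses with leader models, but it aims at the convex hull and leaves a residual output error. To our knowledge, neither an exact PFCC protocol of sublinear order nor a lower bound that grows with $M$ has been given.

Lower bounds are known for related computational problems. Aggregation along overlapping paths must avoid double counting \cite{nath}. Set disjointness is hard by a direct-sum argument \cite{bjks}, and there are tradeoffs between communication and space \cite{klauck,bkm}. The closest in form is \cite{bkm}, where blocks of size proportional to the memory yield a bound on memory times rounds. These bounds count bits and concern a single computation. For real-valued messages, \cite{abelson,luo} treat smooth protocols that compute a static function, and \cite{dhm} applies the Borsuk--Ulam theorem to one continuous encoder. A PFCC protocol, however, may be nonsmooth, may spend unlimited time learning, and need only converge asymptotically.

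The objective of this paper is to find the optimal order of a PFCC protocol. Let $s$ be the number of real variables that an agent stores and $b$ the number that it broadcasts per step. All systems are noise-free and satisfy the standing assumptions of \cite{cao}. The contributions are as follows.

1) For known formation matrices with distinct unit-circle eigenvalues, we construct a linear time-invariant protocol with $s+b\le2\sqrt{Mnp}+np+2n$. Here $p\le n$ is the dimension of the subspace in which these matrices differ. The bound is independent of the number of followers and of the graph.

2) For any such matrices, we prove that $(b+n)(s+2n)\ge\lfloor M/3\rfloor n/8$ is necessary, already with three followers. The bound covers every distributed protocol that is continuous and uniformly convergent near one leader trajectory. In the worst case the right-hand side improves to a constant times $Mnp$, so nonlinearity, time variation and adaptation gain at most a constant factor over the linear protocol.

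3) We give online data-driven protocols that need no model and no condition of distinct eigenvalues. For even $n$, at most $n$ inputs and $M$ above a constant multiple of $n^2$, their orders match the worst-case lower bounds for the class of protocols in 2). The order is $\Theta(\sqrt{Mn^3})$ on fixed digraphs with at most $2^{\sqrt{M/n}}$ agents, using randomization and a routing table that is not counted. It is $\Theta(\min\{\sqrt{MDn^3},Mn^2\})$ on switching networks with known flooding time $D\ge3$, using neither.

Section \ref{S2} collects the background and formulates the problem. Section \ref{S3} presents the model-based protocol, the lower bound and the data-driven protocols, and combines them in Theorem \ref{T5}. Section \ref{S4} gives an example, and Section \ref{S5} concludes.

\section{Preliminaries}\label{S2}
\subsection{Notation}
For a matrix $B$, the symbols $\im B$, $B^+$, $\spec B$ and $\rho(B)$ denote its image, pseudo-inverse, spectrum and spectral radius. The operator $\col(\cdot)$ stacks vectors, and $|v|$ is the maximum norm of a vector $v$. The shift of a sequence is $(\sigma h)(k)=h(k+1)$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

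\subsection{Background Knowledge}
The agents are a tracking leader $0$, a set $\mathbb L$ of $M\ge3$ formation leaders and a set $\mathbb F$ of $N$ followers. They are the nodes of a digraph $\mathcal G$ without self-loops. The set of in-neighbors of $i$ is $\mathcal N_i$, and $\mathcal N_0=\emptyset$. An \emph{ancestor} of $i$ is an agent with a directed path to $i$. For a follower $i$, let $\mathcal R_i$ be the set of its ancestors in $\mathbb L$.

In a \emph{fixed} network, every link delivers at every step. In a \emph{switching} network, only some links deliver at each step. Such a network has \emph{flooding time} $D$ if, for each ancestor $j\ne i$ of each agent $i$ and each $k\ge0$, the successive links of some path from $j$ to $i$ deliver at times $k\le t_1<t_2<\dots<k+D$.

Let $X$ be a compact subset of a finite-dimensional space with $X=-X$ and $0\notin X$. Let $\omega\in\check H^1(X/\pm;\mathbb Z_2)$ be the \v Cech cohomology class of the double cover $X\to X/\pm$. The \emph{cohomological index} $\ind X$ is the least $r\ge0$ with $\omega^r=0$. In particular, $\ind\emptyset=0$.

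\begin{lemma}[Cohomological Index \cite{fr}]\label{L1}
For sets as above, the following hold.

1) If there is an odd continuous map $X\to X'$, then $\ind X\le\ind X'$.

2) $\ind(X\cup X')\le\ind X+\ind X'$.

3) A sphere about $0$ in a $d$-dimensional normed space has index $d$.

4) If $g:X\to\R^\beta$ is odd and continuous, then $\ind g^{-1}(0)\ge\ind X-\beta$.
\end{lemma}

Property 4) follows from the others and the continuity of the index \cite{fr}. The zero set has a closed symmetric neighborhood of the same index, and $g/|g|$ maps the closure of its complement to a sphere of index $\beta$.

The next lemma is a consequence of Poincar\'e duality in projective space. We include a proof.

\begin{lemma}[Fiber Product]\label{L2}
Let $X_1,X_2$ be sets as above, and let $f_1,f_2$ be odd continuous maps from them to a sphere about $0$ in a $d$-dimensional normed space. Then $Z=\{(\eta^1,\eta^2):f_1(\eta^1)=f_2(\eta^2)\}$ satisfies
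\[
\ind Z\ge\ind X_1+\ind X_2-d .
\]
\end{lemma}
\begin{proof}
Put $r_j=\ind X_j\le d$ and $r=\ind Z$. We may assume $r_1,r_2\ge1$. With $\mathbb P=\R P^{d-1}$, the two maps induce
\[
f:\bar X=(X_1/\pm)\times(X_2/\pm)\to\mathbb P\times\mathbb P .
\]
The generator $\omega$ of $H^1(\mathbb P;\mathbb Z_2)$ pulls back to the class $\omega_j$ of $X_j$. The space $Z/\pm$ is homeomorphic to the preimage $\bar Z$ of the diagonal, and its class is the restriction of $\omega_1\times1$. Hence $\omega_1^r\times1$ vanishes on $\bar Z$. By continuity of \v Cech cohomology, it vanishes on an open neighborhood of $\bar Z$.

The diagonal class $\sum_{t=0}^{d-1}\omega^t\times\omega^{d-1-t}$ vanishes on the complement of the diagonal \cite[\S11]{ms}, so its pullback vanishes on $\bar X\setminus\bar Z$. The two open sets cover $\bar X$. Therefore the product of the two classes is zero:
\[
\sum_{t=0}^{d-1}\omega_1^{r+t}\times\omega_2^{d-1-t}=0 .
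\]
The terms have different bidegrees, so each vanishes by the K\"unneth formula. For $t=d-r_2$ the second factor is nonzero. Thus $\omega_1^{r+d-r_2}=0$, which means $r+d-r_2\ge r_1$.
\end{proof}

\subsection{Problem Formulation}
As in \cite{cao}, the agents, the formation vectors and the tracking leader obey
\begin{align}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k), && i\in\mathbb F\cup\mathbb L,\label{plant}\\
h_q(k+1)&=S_qh_q(k), && q\in\mathbb L,\label{form}\\
x^o(k+1)&=A_0x^o(k),\label{track}
\end{align}
with $x_i,h_q,x^o\in\R^n$ and $u_i\in\R^{m_i}$. Put $m=\max_im_i$. Leader $q$ knows its propensity factor $\vartheta_q>0$.

\begin{definition}[PFCC \cite{cao}]
For $q\in\mathbb L$ let $r_q=x^o+h_q$, and for $i\in\mathbb F$ let
\[
r_i=x^o+\sum_{q\in\mathcal R_i}\alpha_i^qh_q,\qquad
\alpha_i^q=\frac{\vartheta_q}{\sum_{j\in\mathcal R_i}\vartheta_j}.
\]
PFCC is achieved if $e_i(k)=x_i(k)-r_i(k)\to0$ for all $i\in\mathbb F\cup\mathbb L$ and all initial states of \eqref{plant}--\eqref{track}.
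\end{definition}

The first three assumptions are those of \cite{cao}. The fourth is used only where stated.

\begin{assumption}\label{A1}
Agent $0$ is an ancestor of all other agents, and $\mathcal R_i\neq\emptyset$ for every follower $i$.
\end{assumption}
\begin{assumption}\label{A2}
Each pair $(A_i,B_i)$ is stabilizable, $\rho(A_0)\le1$, and $\rho(S_q)\le1$ for all $q$.
\end{assumption}
\begin{assumption}\label{A3}
The regulation equations are solvable. That is, $\im(A_0-A_i)\subset\im B_i$ for all $i$, and $\im(S_q-A_i)\subset\im B_i$ whenever $i\in\mathbb F$ or $i=q$.
\end{assumption}
\begin{assumption}\label{A4}
The matrices $S_q$ have together $Mn$ distinct eigenvalues, all of modulus one.
\end{assumption}

Since $M\ge3$, Assumption \ref{A4} forces $n$ to be even.

\begin{definition}[Heterogeneity Rank]
The heterogeneity rank is $p=\dim\sum_{q,q'}\im(S_q-S_{q'})$.
\end{definition}

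Identical formation dynamics correspond to $p=0$. Under Assumption \ref{A3}, $p$ is at most the number of inputs of any follower.

\begin{definition}[Protocols and Their Order]
A protocol with \emph{memory} $s$ and \emph{bandwidth} $b$ consists of arbitrary maps
\begin{multline}\label{prot}
\big(z_i(k+1),w_i(k+1),u_i(k)\big)\\
=\Phi_{i,k}\big(z_i(k),o_i(k),(w_j(k))_j\big),
\end{multline}
where $z_i\in\R^s$ and $w_i\in\R^b$ start at zero. The index $j$ runs over the in-neighbors whose links deliver at time $k$. The measurement $o_i$ is $x_i$ for a follower, $(x_i,h_i)$ for a formation leader, and $x^o$ for agent $0$, which has no input. The \emph{order} is $s+b$.

The protocol is \emph{distributed} if $\Phi_{i,k}$ depends on the network only through the subgraph induced by $i$ and its ancestors. It is \emph{data-driven} if the maps do not depend on the matrices in \eqref{plant}--\eqref{track}, and \emph{model-based} if they may. It is \emph{randomized} if the maps are drawn at random before the run, independently of the initial states.
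\end{definition}

As usual for controller order, coefficients, the clock and tables determined by the graph are not counted. Everything that an agent retains about the trajectories or learns about the models is counted.

A lower bound must exclude protocols that pack many numbers into the digits of one, as in \cite{abelson,ot}. To state the condition, fix matrices satisfying Assumption \ref{A4}, with characteristic polynomials $\chi_q$. Define spaces $\cH_q$ of formation trajectories, each of dimension $\delta$, as follows.

\emph{Known models.} $\cH_q$ is the solution space of \eqref{form}, so $\delta=n$. Every element is called admissible.

\emph{Unknown models.} $\cH_q$ is the space of $\R^n$-valued sequences with $\chi_q(\sigma)h_q=0$, so $\delta=n^2$. An element is admissible if $H_q=[h_q(0),\dots,h_q(n-1)]$ is invertible. It then solves \eqref{form} for the matrix $[h_q(1),\dots,h_q(n)]H_q^{-1}$, whose characteristic polynomial is $\chi_q$. In this case we take all $B_i$ of rank $n$. Assumptions \ref{A2} and \ref{A3} then hold for all admissible trajectories, so a data-driven protocol must handle all of them with the same maps.

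In both cases, the admissible points form an open subset of $\cH=\prod_q\cH_q$.

\begin{definition}[Regularity]
Fix the plants, the propensity factors, $x^o$ and all $x_i(0)$. A protocol is \emph{regular at} an admissible $h^*\in\cH$ on a network if, on some neighborhood of $h^*$, each of $x_i(k)$, $z_i(k)$, $w_i(k)$ is continuous in $h$, and $e_i(k)\to0$ uniformly.

A protocol for a class of networks is \emph{regular} if, for every finite subclass, it is regular at a common $h^*$ on all members. For a randomized protocol, this is required with probability at least $1/2$ on each member.
\end{definition}

\begin{remark}\label{R1}
Regularity requires no smoothness, no bound on the gains and no convergence rate. Every linear time-varying protocol that achieves PFCC is regular, since its errors are affine in $h$. So is every protocol with continuous maps whose errors decay, for each $h$, at least as fast as some negative power of $k$. Indeed, for finitely many networks, the closed sets on which all errors satisfy $|e_i(k)|\le j(k+1)^{-1/j}$, $j=1,2,\dots$, cover the admissible set. By Baire's theorem, one of them has an interior point.
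\end{remark}

\begin{problem}
Find the smallest order of a regular distributed protocol that achieves PFCC, with and without knowledge of the models.
\end{problem}

\section{Main Results}\label{S3}
\subsection{Model-Based Protocol of Square-Root Order}
In this subsection, we construct a linear time-invariant protocol. Assumption \ref{A3} gives $r_i(k+1)-A_ir_i(k)\in\im B_i$ for every agent. The next lemma therefore reduces PFCC to estimating $r_i$. Its general form will also serve for unknown plants.

\begin{lemma}\label{L3}
Let $x(k+1)=Ax(k)+Bu(k)$ be stabilizable, and let $r(k+1)-Ar(k)\in\im B$ for all $k$. Let $\mathcal X$ be an $A$-invariant subspace containing $x(0)$ and $\im B$, with orthogonal projector $P$, and put $\hat A=AP$. Then $\hat A+BK$ is Schur for some $K$. Suppose that, from some time on,
\begin{equation}\label{ctrl}
u(k)=K\big(x(k)-\hat r(k)\big)+B^+\big(\hat r'(k)-\hat A\hat r(k)\big),
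\end{equation}
where $\hat r(k)-r(k)$ and $\hat r'(k)-r(k+1)$ decay exponentially. Then $e=x-r$ decays exponentially.
\end{lemma}
\begin{proof}
The controllable subspace $\mathcal C$ of $(A,B)$ lies in $\mathcal X$. Since $\hat A=A$ on $\mathcal X$ and $\hat A=0$ on $\mathcal X^\perp$, the pair $(\hat A,B)$ has the same controllable subspace, and $\hat A$ induces a Schur map on $\R^n/\mathcal C$. Hence $K$ exists.

The state remains in $\mathcal X$, so $Ax=\hat Ax$. Up to exponentially decaying terms due to the estimates,
\begin{multline}\label{err}
e(k+1)=(\hat A+BK)e(k)\\-(I-BB^+)A(I-P)r(k).
\end{multline}
Modulo $\mathcal X$, the reference evolves by the map that $A$ induces on $\R^n/\mathcal X$, which is Schur. Thus $(I-P)r$ decays exponentially, and so does $e$.
\end{proof}

Now let Assumption \ref{A4} hold, and let the columns of $E\in\R^{n\times p}$ span $\sum_{q,q'}\im(S_q-S_{q'})$. Each pair $(S_q,E)$ is controllable, because an uncontrollable eigenvalue would belong to all formation matrices. By pole placement, there are a nilpotent $\bar S$ and matrices $U_q$ such that
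\begin{equation}\label{split}
S_q=\bar S+EU_q,\qquad q\in\mathbb L .
\end{equation}

Fix an integer $\ell\ge1$ and divide $\mathbb L$ into $G=\lceil M/\ell\rceil$ groups of at most $\ell$ leaders. Each group shares one scalar channel. Let $\mathbf e_q\in\R^G$ be the unit vector of the group of $q$, and choose a row $c_q$ such that $(c_q,S_q)$ is observable. Agent $i\neq0$ broadcasts $w_i=\col(\mu_i,\xi_i)\in\R^{G+n}$, where
\begin{equation}\label{relay}
\begin{aligned}
\col\big(v_i(k),\hat x_i^o(k)\big)&=|\mathcal N_i|^{-1}\textstyle\sum_{j\in\mathcal N_i}w_j(k),\\
\mu_i(k+1)&=\gamma v_i(k)+\mathbf e_ic_ih_i(k),\\
\xi_i(k+1)&=A_0\hat x_i^o(k).
\end{aligned}
\end{equation}
The term with $h_i$ is absent for followers. Agent $0$ uses $\mu_0=0$ and $\xi_0(k+1)=A_0x^o(k)$. Follower $i$ also runs
\begin{equation}\label{filt}
\begin{aligned}
\zeta_{i,t}(k+1)&=\zeta_{i,t+1}(k)+F_{i,t}v_i(k),\quad 1\le t<\ell n,\\
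\hat y_i(k+1)&=\bar S\hat y_i(k)+E\big(\zeta_{i,1}(k)+F_{i,0}v_i(k)\big),
\end{aligned}
\end{equation}
with $\zeta_{i,t}\in\R^p$ and $\zeta_{i,\ell n}=0$. It applies \eqref{ctrl} with $\mathcal X=\R^n$ and
\[
\hat r_i(k)=\hat x_i^o(k)+\hat y_i(k),\quad
\hat r_i'(k)=A_0\hat x_i^o(k)+\hat y_i(k+1).
\]
A formation leader does the same with $h_q(k)$ and $S_qh_q(k)$ in place of $\hat y_i(k)$ and $\hat y_i(k+1)$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A2}--\ref{A4} hold. For all $\gamma\in(0,1)$ outside a countable set, and every fixed network satisfying Assumption \ref{A1}, there are real matrices $F_{i,t}$ for which the above protocol is distributed and achieves PFCC exponentially. It has
\[
s=p(\ell n-1)+n,\qquad b=\lceil M/\ell\rceil+n .
\]
In particular, $\ell=\lceil\sqrt{M/(np)}\,\rceil$ gives
\[
s+b\le2\sqrt{Mnp}+np+2n .
\]
\end{theorem}
\begin{proof}
For $i,j\ne0$, put $W_{ij}=1/|\mathcal N_i|$ if $j\in\mathcal N_i$, and $W_{ij}=0$ otherwise. Assumption \ref{A1} gives $\rho(W)<1$. For $k\ge1$, the errors $\xi_i-x^o$ evolve by the Schur matrix $W\otimes A_0$. Hence $\hat x_i^o-x^o$ decays exponentially.

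For $|\lambda|=1$, the transfer function from the input of leader $q$ in \eqref{relay} to the signal $v_i$ of follower $i$ is
\[
\Gamma_{iq}(\lambda)=\sum_{t\ge0}\gamma^t\lambda^{-t-1}[W^{t+1}]_{iq}.
\]
It vanishes if $q\notin\mathcal R_i$. Otherwise it is a nonzero rational function of $\gamma$. There are countably many graphs. After excluding countably many $\gamma$, we therefore have $\Gamma_{iq}(\lambda)\ne0$ on every graph, for all $q\in\mathcal R_i$ and $\lambda\in\spec S_q$.

Write $h_q(k)=\sum_{\lambda\in\spec S_q}\psi_\lambda\lambda^k\phi_\lambda$, with eigenvectors $\phi_\lambda$. Observability gives $c_q\phi_\lambda\ne0$. Up to an exponentially decaying term,
\[
v_i(k)=\sum_{q\in\mathcal R_i}\sum_{\lambda\in\spec S_q}\mathbf e_q\Gamma_{iq}(\lambda)(c_q\phi_\lambda)\psi_\lambda\lambda^k .
\]
Choose the $p\times G$ matrices $F_{i,t}$ so that
\begin{equation}\label{interp}
\sum_{t=0}^{\ell n-1}\lambda^{-t}F_{i,t}\mathbf e_q=\frac{\alpha_i^qU_q\phi_\lambda}{\Gamma_{iq}(\lambda)c_q\phi_\lambda}
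\end{equation}
for all $q\in\mathcal R_i$ and $\lambda\in\spec S_q$. For each column, this is a polynomial interpolation problem at no more than $\ell n$ distinct points. The data are closed under conjugation, so a real solution exists. They depend on the graph only through $i$ and its ancestors.

By \eqref{filt}, $\zeta_{i,1}(k)+F_{i,0}v_i(k)=\sum_tF_{i,t}v_i(k-t)$ for $k\ge\ell n$. By \eqref{interp}, this differs from $\sum_q\alpha_i^qU_qh_q(k)$ by an exponentially decaying term. By \eqref{split}, the signal $y_i=\sum_q\alpha_i^qh_q$ satisfies
\[
y_i(k+1)=\bar Sy_i(k)+E\sum_{q\in\mathcal R_i}\alpha_i^qU_qh_q(k).
\]
Since $\bar S$ is nilpotent, $\hat y_i-y_i$ decays exponentially, and Lemma \ref{L3} applies. The dimensions are read from \eqref{relay} and \eqref{filt}.
\end{proof}

\begin{remark}
The filter \eqref{filt} is a functional observer in the sense of Luenberger \cite{lue}, and decoding a generic linear iteration goes back to \cite{sh}. The saving arises because all $G$ channels feed one delay line. There is no conflict with \cite{fw}, since the follower uses feedforward. Its coefficients depend on the upstream graph and the propensity factors. The protocols of Section \ref{S3C} need no such design step.
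\end{remark}

\subsection{Memory--Bandwidth Lower Bound}
In this subsection, we show that the product of memory and bandwidth must grow linearly in $M$.

Put $a=\lfloor M/3\rfloor$ and fix an integer $J\ge1$. Each partition $\mathbb L=P_1\cup P_2\cup C$ with $|P_1|=|P_2|=a$ defines a network with three followers. Agent $0$ sends to all formation leaders. Follower $j\in\{1,2\}$ hears the leaders in $R_j=P_j\cup C$. Follower $3$ hears followers $1$ and $2$. The two links into follower $3$ deliver when $J$ divides $k$, and all other links always deliver. Denote this family by $\mathcal F_J$. Its members satisfy Assumption \ref{A1} and have flooding time $J+2$. The members of $\mathcal F_1$ are fixed networks.

For $V\subset\mathbb L$, let $\cH_V\subset\cH$ be the subspace of elements supported on $V$, and let $\eta_V$ be the projection of $\eta$ onto it. Let $\kappa$ be a positive integer such that, for all $Q\subset\mathbb L$ and $\eta\in\cH_Q$,
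\begin{equation}\label{kappa}
\sum_{q\in Q}\eta_q(t)=0\ \text{ for }0\le t<\kappa|Q|\quad\Longrightarrow\quad\eta=0 .
\end{equation}
The value $\kappa=n$ works for both known and unknown models. Indeed, each coordinate of the sum combines $n|Q|$ distinct exponentials, whose Vandermonde matrix is invertible. Taking $|Q|=1$ shows that $\delta\le n\kappa$ for every valid $\kappa$.

\begin{theorem}\label{T2}
Let $\cH$ be either trajectory space defined under Assumption \ref{A4}. Suppose that a distributed protocol is regular at a point $h^*$ with probability at least $\tau>0$. The probability is over a uniform member of $\mathcal F_J$ and any randomness of the protocol. Then
\begin{equation}\label{lower}
\Big(\frac bJ+n\Big)(s+2\delta)\ \ge\ \frac{\tau\,\delta^2}{8\kappa}\Big\lfloor\frac M3\Big\rfloor .
\end{equation}
\end{theorem}
\begin{proof}
We will find two trajectories that follower $3$ cannot distinguish during a time window, although their references differ.

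\emph{Step 1: The window.} Fix the randomness so that the protocol is regular at $h^*$ on at least a fraction $\tau$ of $\mathcal F_J$. Call these networks good. Put
\[
\ell=\lceil2(s+n)/\delta\rceil,\qquad d=\ell\delta,\qquad T=\kappa\ell .
\]
Since $\delta\ge n$,
\begin{equation}\label{dd}
2(s+n)\le d\le2(s+2\delta).
\end{equation}
If $\ell>a$, then $s+2\delta\ge a\delta/2$, and $n\ge\delta/\kappa$ gives \eqref{lower}. We may thus assume $\ell\le a\le|C|$.

On $\cH_q$, the shift is diagonalizable with eigenvalues of modulus one. Choose a norm for which it is an isometry, and put $\|\eta\|=\max_q\|\eta_q\|$. Choose $\varrho>0$ such that, on every good network, continuity and uniform convergence hold for $\|h-h^*\|\le\varrho$.

The weights $\alpha_3^q$ are the same throughout $\mathcal F_J$. Define the linear map
\[
Y(\eta)=\col\Big(\sum_{q\in\mathbb L}\alpha_3^q\eta_q(t)\Big)_{0\le t<T}.
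\]
By \eqref{kappa} and compactness, there is $\epsilon>0$ such that
\begin{equation}\label{eps}
|Y(\sigma^k\eta)|\ge\epsilon
\end{equation}
for all $k\ge0$, all $Q$ with $|Q|=\ell$, and all $\eta\in\cH_Q$ with $\|\eta\|=\varrho$. Now fix $k\equiv1\pmod J$ so large that
\begin{equation}\label{unif}
|e_3(t)|<\epsilon\quad\text{for } t\ge k,\ \|h-h^*\|\le\varrho,
\end{equation}
on every good network. The window $k,\dots,k+T-1$ contains $\lfloor T/J\rfloor$ multiples of $J$.

\emph{Step 2: What a relay reveals.} Let $\mathbf w_{j,R}(h)$ stack the messages of follower $j\in\{1,2\}$ at these multiples, when $R_j=R$. Because the protocol is distributed, this map is the same on all networks with $R_j=R$, and it depends only on $h_R$. For $\eta\in\cH_R$ with $\|\eta\|\le\varrho$, put
\[
g_{j,R}(\eta)=\col\big(\mathbf w_{j,R}(h^*+\eta)-\mathbf w_{j,R}(h^*-\eta),\,Y(\sigma^k\eta)\big).
\]
If no good network has $R_j=R$, put $g_{j,R}=0$ instead. In either case, $g_{j,R}$ is an odd continuous map into $\R^\beta$, where
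\[
\beta=b\lfloor T/J\rfloor+nT\le(b/J+n)\kappa\ell .
\]
For $Q\subset V\subset R$ with $|Q|=\ell$ and $|V|=a+\ell$, define
\begin{align*}
X_j(R,V,Q)&=\{\eta\in\cH_V:\|\eta\|=\|\eta_Q\|=\varrho,\\
&\hspace{3.2cm}g_{j,R}(\eta)=0\},\\
\Delta_j(R,V,Q)&=d-\ind X_j(R,V,Q).
\end{align*}
The odd map $\eta\mapsto\eta_Q$ sends $X_j$ to a sphere of index $d$, so $\Delta_j\ge0$. The number $\Delta_j$ measures how much of the block $Q$ the relay reveals.

\emph{Step 3: A direct-sum inequality.} Fix $j$, $R$ and $V$. Let $Q_1,\dots,Q_c$ be disjoint $\ell$-subsets of $V$, where $c=\lfloor|V|/\ell\rfloor>a/\ell$. The sphere of radius $\varrho$ in $\cH_{Q_1\cup\dots\cup Q_c}$ has index $cd$. By Lemma \ref{L1}, the zeros of $g_{j,R}$ on it form a set of index at least $cd-\beta$. Each zero attains its norm on some block $Q_t$, and so lies in $X_j(R,V,Q_t)$. Monotonicity and subadditivity give
\[
\sum_{t=1}^c\Delta_j(R,V,Q_t)\le\beta .
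\]
Averaging over the choice of blocks shows that the mean of $\Delta_j(R,V,Q)$ over all $\ell$-subsets $Q$ of $V$ is at most $\beta\ell/a$.

Draw a uniform network from $\mathcal F_J$, and then a uniform $\ell$-subset $Q$ of $C$. Write $X_j$ and $\Delta_j$ for the values at $(R_j,P_j\cup Q,Q)$. Given $R_j$ and $P_j\cup Q$, the set $Q$ is a uniform $\ell$-subset of $P_j\cup Q$. Therefore
\begin{equation}\label{mean}
\mathbb E[\Delta_1+\Delta_2]\le2\beta\ell/a .
\end{equation}

\emph{Step 4: Every shared block must be revealed.} We claim that, on a good network, every $\ell$-subset $Q$ of $C$ satisfies
\begin{equation}\label{claim}
\Delta_1+\Delta_2\ge d-(s+n).
\end{equation}
Suppose not. By Lemma \ref{L2}, the set
\[
Z=\{(\eta^1,\eta^2)\in X_1\times X_2:\eta^1_Q=\eta^2_Q\}
\]
has index at least $d-\Delta_1-\Delta_2>s+n$. To a point of $Z$, associate $\eta=\eta^1+\eta^2-\eta^1_Q$. Then $\eta_{R_j}=\eta^j$ and $\|\eta\|=\|\eta_Q\|=\varrho$.

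Consider the two runs with $h=h^*+\eta$ and $h=h^*-\eta$. The difference of their values of $\col(x_3(k),z_3(k))$ is an odd continuous map $Z\to\R^{n+s}$. By Lemma \ref{L1}, it has a zero. At this zero, follower $3$ enters the window in the same state in both runs. It also receives the same messages during the window, since $g_{j,R_j}(\eta^j)=0$ for $j=1,2$. By \eqref{plant} and \eqref{prot}, $x_3$ agrees in the two runs throughout the window.

On the other hand, $Y(\sigma^k\eta^1)=Y(\sigma^k\eta^2)=0$. The stacked references of the two runs therefore differ by
\[
2Y(\sigma^k\eta)=-2Y(\sigma^k\eta_Q).
\]
This has norm at least $2\epsilon$ by \eqref{eps}, which contradicts \eqref{unif}. The claim follows.

\emph{Step 5: Conclusion.} By \eqref{dd} and \eqref{claim}, $\Delta_1+\Delta_2\ge\ell\delta/2$ with probability at least $\tau$. Since $\Delta_j\ge0$, inequality \eqref{mean} gives
\[
\tau a\delta\le4\beta\le4(b/J+n)\kappa\ell .
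\]
Finally, $\ell\le2(s+2\delta)/\delta$ by \eqref{dd}, and \eqref{lower} follows.
\end{proof}

\begin{remark}
Knowledge of the whole graph does not remove the bound. Form one graph that has a relay for each pair $(j,R)$ and a copy of follower $3$ for each partition. The messages of relay $(j,R)$ still depend only on $h_R$, so the same proof applies to any regular protocol on this graph. The graph has exponentially many followers, but Theorem \ref{T1} covers it as well.
\end{remark}

\begin{remark}
The growth on $\mathcal F_1$ is caused by the two features of PFCC together. With known models and Laplacian weights, order $O(n)$ suffices: each leader broadcasts $h_q(k),h_q(k+1),h_q(k+2)$, and the followers average. With propensity weights and a common known $S_q=S$, order $O(n)$ also suffices. The leaders then transmit in turn. Each follower accumulates the weighted vectors in one register and copies it to a second after each round, propagating both by $S$.
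\end{remark}

\subsection{Online Data-Driven Protocols}\label{S3C}
In this subsection, all matrices are unknown and Assumption \ref{A4} is dropped. A follower of order $\sqrt M$ has no room for the models of its leaders. Each model will therefore be used when it arrives and then forgotten.

The plant is learned by a short experiment. The next lemma is an elementary case of the known extension of the fundamental lemma to uncontrollable systems \cite{yu}.

\begin{lemma}\label{L4}
Apply $n$ zero inputs to $x(k+1)=Ax(k)+Bu(k)$. Then apply each unit input vector once, each followed by $n$ zero inputs. With $\varphi(k)=\col(x(k),u(k))$ and sums taken over this experiment,
\begin{equation}\label{ident}
\Big(\sum x(k+1)\varphi(k)^T\Big)\Big(\sum\varphi(k)\varphi(k)^T\Big)^+=[AP,\ B].
\end{equation}
Here $P$ is the orthogonal projector onto the smallest $A$-invariant subspace $\mathcal X$ that contains $x(0)$ and $\im B$.
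\end{lemma}
\begin{proof}
Let $u^1,u^2,\dots$ be the unit vectors. Let $\mathcal X_c$ be the smallest invariant subspace containing $x(0),Bu^1,\dots,Bu^c$. The first $n$ samples span $\mathcal X_0\times\{0\}$.

Suppose that the samples before $u^c$ span $\mathcal X_{c-1}\times\mathrm{span}\{u^1,\dots,u^{c-1}\}$. The current state lies in $\mathcal X_{c-1}$, so the next sample adds $(0,u^c)$ to the span. Modulo $\mathcal X_{c-1}\times\{0\}$, the following $n$ samples are $(A^tBu^c,0)$, $0\le t<n$. By induction, all samples span the product of $\mathcal X$ with the input space. The left side of \eqref{ident} is $[A,B]$ times the orthogonal projector onto this span.
\end{proof}

Write $h_0=x^o$, $S_0=A_0$ and $\vartheta_0=1$. At time $n$, each $q\in\mathbb L\cup\{0\}$ computes
\[
\hat S_q=[h_q(1),\dots,h_q(n)]\,[h_q(0),\dots,h_q(n-1)]^+ .
\]
This matrix agrees with $S_q$ on the span of $h_q(0),\dots,h_q(n-1)$. By the Cayley--Hamilton theorem, that span contains the whole trajectory. Thus $\hat S_qh_q(k)=h_q(k+1)$ for all $k$, without any excitation condition. Define the \emph{packet}
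\[
\Pi_q(k)=\big(q,\vartheta_q,\hat S_q,h_q(k)\big),
\]
which has $\bar n=n^2+n+2$ entries. Any holder of $\Pi_q(k)$ can advance it to $\Pi_q(k+1)$. A zero propensity entry marks an empty slot in a message.

Each follower keeps a \emph{calendar} of horizon $T$. It has a cell $(y_t,\theta_t)\in\R^{n+1}$, initially zero, for each time $t$. To \emph{credit} $\Pi_q(k)$ means to add $(\vartheta_q\hat S_q^th_q(k),\vartheta_q)$ to cell $k+t$ for $t=1,\dots,T$. Only the cells $k+1,\dots,k+T$ are carried to the next step. Algorithm \ref{Alg} combines these operations. Two forwarding rules for it are given below.

\begin{algorithm}[htbp]
\caption{Data-driven PFCC for agent $i$ at time $k$}\label{Alg}
\begin{algorithmic}[1]
\State Once $\Pi_0$ has been formed or received, keep it, advance it and broadcast it at every step.
\State Process the other packets by the forwarding rule. A follower credits those that the rule selects.
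\State A follower sets $\hat r_i(k)=x^o(k)+y_k/\theta_k$ and $\hat r_i'(k)=\hat S_0x^o(k)+y_{k+1}/\theta_{k+1}$. A formation leader uses $h_i(k)$ and $\hat S_ih_i(k)$ in place of the ratios. Undefined terms are set to zero.
\State If $i\ne0$, run the experiment of Lemma \ref{L4} until it ends. Afterwards apply \eqref{ctrl}, with $[\hat A,B]$ from \eqref{ident} and $K$ the linear-quadratic gain of this pair for identity weights.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{L5}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\Pi_0$ reach every agent. Suppose that each follower $i$ credits only labels in $\mathcal R_i$, and credits each $q\in\mathcal R_i$ exactly at times $k_i^q+jT$, $j\ge0$. Then Algorithm \ref{Alg} achieves PFCC exponentially. If the forwarding decisions do not depend on the trajectories, it is regular at every admissible point of the unknown-model space. Apart from forwarding, it uses memory $(n+1)T+O((n+m)^2)$.
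\end{lemma}
\begin{proof}
Let $t>\max_qk_i^q$. Each $q\in\mathcal R_i$ has exactly one crediting time in $[t-T,t-1]$, at which it adds $(\vartheta_qh_q(t),\vartheta_q)$ to cell $t$. Hence $y_t/\theta_t=\sum_q\alpha_i^qh_q(t)$, and the cell is complete at time $t-1$. The estimates in step 3 are therefore exact after finitely many steps. Lemmas \ref{L3} and \ref{L4} give convergence.

The experiment, $\hat A$, $K$ and the numbers $\theta_t$ do not depend on $h$. The matrix $\hat S_q$ is continuous in $h_q$ wherever $H_q$ is invertible. Thus all signals are continuous on the admissible set. From a time independent of $h$, equation \eqref{err} holds exactly, so convergence is locally uniform.

The memory consists of the calendar, the leader's record, at most two packets, the sums in \eqref{ident} and the gains.
\end{proof}

\textbf{Forwarding on fixed networks.} Each formation leader $q$ draws $k_q$ uniformly from $\{n+1,\dots,n+T\}$, independently of the others. It broadcasts its packet at the times $k_q+jT$, $j\ge0$. Any other agent accepts label $q$ only from the in-neighbor that first delivered this label, with ties broken by index. An accepted packet is credited if the agent is a follower, is advanced, and is broadcast once at the next step. A message has $L$ slots besides that of $\Pi_0$, and excess packets are dropped. This rule combines reverse path forwarding \cite{dm} with random initial delays \cite{lmr}.

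\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold on a fixed network. Let $\varepsilon\in(0,1)$, and let $T\ge1$ and $L$ be integers with
\[
L\ge\max\big\{6M/T,\ \log_2\big((N+M)T/\varepsilon\big)\big\}.
\]
With probability at least $1-\varepsilon$, Algorithm \ref{Alg} with this rule achieves PFCC exponentially. It has
\[
s=(n+1)T+O\big((n+m)^2\big),\qquad b=(L+1)\bar n .
\]
In addition, each agent keeps a routing table with one neighbor index per leader. The table is independent of all models and trajectories and is not counted in $s$.
\end{theorem}
\begin{proof}
First allow unlimited slots. By induction on $t$, an agent at distance $t$ from $q$ broadcasts $\Pi_q$ exactly at the times $k_q+t+jT$, $j\ge0$. Indeed, for $t\ge1$ it first receives the label from a neighbor at distance $t-1$, and afterwards accepts it from that neighbor only. The hypothesis of Lemma \ref{L5} therefore holds.

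Fix an agent and a residue modulo $T$. Each leader occupies a slot of this agent at this residue with probability at most $1/T$, independently of the others. The probability that at least $L$ do so is at most
\[
\binom ML T^{-L}\le\Big(\frac{\mathrm eM}{LT}\Big)^L\le2^{-L}.
\]
A union bound over the $(N+M)T$ choices shows that, with probability at least $1-\varepsilon$, no packet is ever dropped.
\end{proof}

\textbf{Forwarding on switching networks.} Suppose that the leaders are numbered and that all agents know $M$ and $D$. Divide $\mathbb L$ into $\lceil M/L\rceil$ groups of at most $L$ leaders, and put $T=D\lceil M/L\rceil$. From time $n+1$ on, the groups cyclically take turns of $D$ steps. The members of a group broadcast their packets throughout its turn. Every agent stores, advances and broadcasts one copy of each packet that it has received in the current turn. At the last step of the turn, followers credit these packets, and all agents discard them. This rule needs no routing table and no randomness.

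\begin{theorem}\label{T4}
Let Assumptions \ref{A1}--\ref{A3} hold on a switching network with known flooding time $D$, and let $1\le L\le M$. Algorithm \ref{Alg} with this rule achieves PFCC exponentially, with $b=(L+1)\bar n$ and
\[
s=L\bar n+(n+1)D\lceil M/L\rceil+O\big((n+m)^2\big).
\]
Moreover, for every $D$ there is a regular deterministic data-driven protocol of order
\[
O\big(\min\{\sqrt{MDn^3},\,Mn^2\}+(n+m)^2\big).
\]
\end{theorem}
\begin{proof}
By the definition of flooding time, at the last step of a turn follower $i$ holds exactly the packets of those group members that lie in $\mathcal R_i$. The turns of a group are $T$ steps apart, so Lemma \ref{L5} applies.

If $D\le Mn$, take $L=\lceil\sqrt{MD/n}\,\rceil\le M$. Then $T\le2MD/L\le2\sqrt{MDn}$, which gives the first term of the minimum. If $D>Mn$, treat every packet like $\Pi_0$ and compute the references directly from the stored packets. No calendar is needed, the order is $O(Mn^2+(n+m)^2)$, and convergence and regularity follow as in Lemma \ref{L5}.
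\end{proof}

\subsection{Optimal Order for the PFCC Problem}
The preceding bounds now match.

\begin{theorem}\label{T5}
There is an absolute constant $c_0$ with the following property. Let $n$ be even, $m\le n$ and $M\ge c_0n^2$. In the worst case over systems satisfying Assumptions \ref{A1}--\ref{A3}, the smallest order of a regular distributed protocol that achieves PFCC is:

1) $\Theta(\sqrt{Mnp})$ for model-based protocols on all fixed networks, when Assumption \ref{A4} holds and the heterogeneity rank is at most $p$, where $1\le p\le n$;

2) $\Theta(\sqrt{Mn^3})$ for randomized data-driven protocols that succeed with probability at least $1/2$ on each fixed network with $N+M\le2^{\sqrt{M/n}}$;

3) $\Theta(\min\{\sqrt{MDn^3},Mn^2\})$ for data-driven protocols on all switching networks with known flooding time $D\ge3$.
\end{theorem}
\begin{proof}
We use Theorem \ref{T2} with $\tau=1/2$ and write $a=\lfloor M/3\rfloor$. For large $c_0$, the additive terms in $n$ and $n^2$ below are absorbed.

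1) The upper bound follows from Theorem \ref{T1} and Remark \ref{R1}. For the lower bound, put $p'=\min\{p,n/2\}$. Write $n$ as a sum of $p'$ positive even numbers, each at most $2\lceil n/(2p')\rceil\le4n/p$. Let every $S_q$ be block diagonal, with companion blocks of these sizes and eigenvalues chosen to satisfy Assumption \ref{A4}. Take all $B_i=I$. Only the last row of each block depends on $q$, so the heterogeneity rank is at most $p$.

Each coordinate of $h_q$ contains at most $4n/p$ exponentials. Hence \eqref{kappa} holds with some $\kappa\le4n/p$. With $J=1$ and $\delta=n$, inequality \eqref{lower} gives
\[
s+b+3n\ge2\sqrt{(b+n)(s+2n)}\ge\tfrac14\sqrt{anp}.
\]

2) For the upper bound, use Theorem \ref{T3} with $T=\lceil\sqrt{Mn}\,\rceil$, $\varepsilon=1/2$ and $L=O(\sqrt{M/n})$. Regularity follows from Lemma \ref{L5}. For large $c_0$, the class contains $\mathcal F_1$. With $\delta=n^2$ and $\kappa=n$, inequality \eqref{lower} gives
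\[
s+b+n+2n^2\ge\tfrac12\sqrt{an^3}.
\]

3) The upper bound is Theorem \ref{T4}. For the lower bound, take $J=D-2\ge D/3$, so that
\[
(b/J+n)(s+2n^2)\ge an^3/16 .
\]
If $b/J\le n$, then $s+2n^2\ge an^2/32$. Otherwise $b(s+2n^2)\ge Jan^3/32$, and so $s+b+2n^2\ge\sqrt{Jan^3/8}$.
\end{proof}

\begin{remark}
In the setting of part 3), storing one model per leader, as in \cite{cao}, has optimal order only when the flooding time is of order $Mn$ or larger.
\end{remark}

\section{Illustrative Example}\label{S4}
The following example can be checked by hand. Let $n=2$ and identify $\R^2$ with $\mathbb C$. Take $A_i=0$, $B_i=I$, $A_0=0$ and $x^o=0$. Let $M=\ell^2$, label the formation leaders by $q=0,\dots,M-1$, and let $S_q$ be multiplication by
\[
\lambda_q=\exp\big(2\pi\mathrm i\,(q+\tfrac14)/M\big).
\]
The numbers $\lambda_q$ and $\bar\lambda_q$ are all distinct, so Assumption \ref{A4} holds. A complex Vandermonde matrix shows that \eqref{kappa} holds with $\kappa=1$ for known models.

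Consider any network in $\mathcal F_1$ and any propensity factors. Leader $q$ broadcasts $h_q(k)$ on the complex channel $q\bmod\ell$. Followers $1$ and $2$ add what they receive and broadcast the sum. For $k\ge2$, the sum received by follower $3$ on channel $g$ is
\[
v_g(k)=\sum_{q\equiv g}\nu_qh_q(k-1),
\]
where congruences are modulo $\ell$, $\nu_q=2$ for $q\in C$, and $\nu_q=1$ otherwise. Follower $3$ applies
\[
u_3(k)=\sum_{g,t=0}^{\ell-1}F_{g,t}v_g(k-t),\quad
F_{g,t}=\frac1\ell\sum_{q\equiv g}\frac{\alpha_3^q}{\nu_q}\lambda_q^{t+2}.
\]
For distinct leaders on one channel, $\lambda_q/\lambda_{q'}$ is an $\ell$-th root of unity other than $1$. The cross terms therefore cancel, and $x_3(k)=r_3(k)$ for $k\ge\ell+2$. Followers $1$ and $2$ use the same filter with their own weights, $\nu_q=1$ and exponent $t+1$.

Realized with one shared delay line, the protocol has $s=2(\ell-1)$ and $b=2\ell$. Since $\sum_{g,t}|F_{g,t}|\le1$, the filter does not amplify errors in the signals $v_g$. On the other side, Theorem \ref{T2} with $\tau=1$ gives $(b+2)(s+4)\ge\lfloor M/3\rfloor/2$ for every regular deterministic distributed protocol on $\mathcal F_1$. Table \ref{tab} compares the resulting orders with the $Mn$ states needed just to hold one estimate per leader.

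\begin{table}[htbp]
\centering
\caption{Controller order in the example}\label{tab}
\begin{tabular}{c|ccc}
$M$ & Lower bound & This protocol & One estimate per leader\\\hline
$10^2$ & 3 & 38 & $200$\\
$10^4$ & 76 & 398 & $20\,000$\\
$10^6$ & 811 & 3998 & $2\,000\,000$
\end{tabular}
\end{table}

\section{Conclusions}\label{S5}
This paper has determined, up to absolute constants and under the conditions of Theorem \ref{T5}, the worst-case order of regular protocols for exact PFCC. Overlapping paths force the product of memory and bandwidth to grow linearly in the number of heterogeneous leaders, and this growth can be divided equally between the two. On fixed networks, a linear time-invariant protocol attains the resulting square-root order for known models, and an online data-driven protocol attains it for unknown ones. On switching networks, the data-driven order grows with the square root of the flooding time until it reaches that of one model per leader. The results concern noise-free systems and count real state variables. The optimal order for a prescribed nonzero error, and the number of bits needed when routing tables are counted, remain open.

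\end{document}
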